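\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{All, Half or None: Partial Recovery by Recursive Algorithms\\ for Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many of the $r$ columns of $W$ the successive projection algorithm (SPA) extracts from a noisy separable matrix $WH+N$ when the noise is too large for it to extract them all. Let $\epsilon$ be the noise level, $\sigma$ the smallest singular value of $W$, and $\kappa$ its conditioning. Up to a term $\mathcal{O}(\epsilon^2/\sigma^2)$, and uniformly in $r$, the worst-case fraction of recovered columns is one for $\epsilon\ll\sigma/\kappa$, one half for $\sigma/\kappa\ll\epsilon\ll\sigma/\kappa^{1/3}$, and zero for $\epsilon\gg\sigma/\kappa^{1/3}$. When more accuracy is required, this fraction runs through the powers of $1/2$, and we locate every transition. In particular, the worst-case median error of SPA is of order $\epsilon\kappa^{4/3}$, whereas its largest error is known to be of order $\epsilon\kappa^2$. The guarantees hold for the whole family of recursive algorithms of Gillis and Vavasis.
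\end{abstract}

\section{Introduction}

Unmixing a hyperspectral image means finding the spectra of the materials in the scene, called endmembers, from the spectra of its pixels \cite{BP12}. In the linear model, the $n$ pixels are the columns of a matrix
\[
M'=WH+N\in\mathbb{R}^{m\times n},
\]
where the $r$ columns of $W$ are the endmembers, the columns of $H\ge0$ give their abundances, and the columns of the noise $N$ have norm at most $\epsilon$. If every material has a pure pixel, then $WH$ is called separable, and nonnegative matrix factorization (NMF) becomes the problem of selecting $r$ columns of $M'$. The standard method is the successive projection algorithm (SPA) \cite{MC01}, which selects the same columns as QR factorization with column pivoting \cite{BG65}.

In experiments, such methods are usually judged by the \emph{percentage} of the endmembers that they find. Their theorems describe only the range of noise in which this percentage is 100. The gap is visible in the paper of Gillis and Vavasis \cite[Section~5.2]{GV14}: in two of four experiments SPA makes its first mistake earlier than a method based on linear programming, but in all four it degrades more slowly. They suggest an informal explanation in terms of volume. This leads to the question studied here:
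\begin{quote}
\emph{When SPA does not find all the endmembers, how many must it find?}
\end{quote}
One might expect that nothing can be guaranteed, since one wrong selection changes all later projections. We show that SPA keeps half of the endmembers over a wide range of noise levels.

\subsection{Previous Work}

Let $\sigma=\sigma_r(W)$, let $K$ be the largest norm of a column of $W$, and let $\kappa=K/\sigma$. The closest results are the following.
\begin{itemize}
\item Gillis and Vavasis \cite{GV14} introduced a family of recursive algorithms that contains SPA. They proved that all columns of $W$ are recovered with error $\mathcal{O}(\epsilon\kappa^2)$ if $\epsilon\le\mathcal{O}(\sigma/(\sqrt r\kappa^2))$. Arora et al.\ \cite{A13} analyzed an affine variant. Jin et al.\ \cite{J24} gave a geometric analysis, again quadratic in the conditioning; see also the discussion in \cite[Section~3]{BG25}.

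\item Barbarino and Gillis \cite{BG25} showed that the error $\epsilon\kappa^2$ is attained when $r\ge3$. They also showed that the \emph{first} extracted column, and both columns if $r=2$, have error $\mathcal{O}(\epsilon\kappa)$ when $\epsilon\le\mathcal{O}(\sigma/\kappa)$.

\item Modified algorithms have better guarantees for full recovery. Preconditioning SPA by itself gives the error $\mathcal{O}(\epsilon\kappa)$ under the noise condition of \cite{GV14}; see \cite{GM15}. Preconditioning by semidefinite programming gives this error for $\epsilon\le\mathcal{O}(\sigma/r^{3/2})$ when $m=r$ \cite{GV15}. There are also methods based on linear programming, starting with \cite{AGKM12}.
\end{itemize}
We know of no earlier guarantee on the number of endmembers found by SPA itself when $\epsilon\gg\sigma/\kappa$, and of no study of the quantiles of its errors.

\subsection{Contribution and Outline of the Paper}

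For $0<\delta<1/2$, say that an endmember is \emph{$\delta$-recovered} if its abundance in some extracted pixel is at least $1-\delta$. Let $p(\delta)$ be the number of such endmembers. Our main result (Theorem~\ref{th:main}) is that, for every integer $d\ge1$,
\[
\frac{\epsilon}{\sigma}\le c_d\min\left(\kappa^{-1/3},\ \delta\,\kappa^{-1/(2^d-1)}\right)
\quad\Longrightarrow\quad
\frac{p(\delta)}{r}\ge\frac1{2^{d-1}}-C_d\frac{\epsilon^2}{\sigma^2},
\]
with constants that do not depend on $m$, $n$ or $r$. Together with matching examples, it gives the following picture for SPA.
\begin{itemize}
\item For fixed $\delta$, the worst-case fraction of recovered columns falls from $1$ to $1/2$ at $\epsilon\asymp\sigma/\kappa$, and from $1/2$ to $0$ at $\epsilon\asymp\sigma/\kappa^{1/3}$. When $\delta$ is small, it takes every value $2^{1-d}$ (Corollary~\ref{cor:diagram}).

\item If $\epsilon\le\mathcal{O}(\sigma/(\kappa^{1/3}+\sqrt r))$, then half of the columns have error $\mathcal{O}(\epsilon\kappa^{4/3})$, a quarter have error $\mathcal{O}(\epsilon\kappa^{8/7})$, and so on. All these exponents are optimal (Corollaries~\ref{cor:error} and~\ref{cor:errortight}).

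\item Even when $\epsilon$ is a small constant times $\sigma$, the largest abundance in an extracted pixel is $\Omega(1/\log\log\kappa)$ on average. This order is optimal too (Theorems~\ref{th:purity} and~\ref{th:none}).
\end{itemize}
The weak point of the analysis is its constants. They are explicit, but far too pessimistic to predict experimental curves.

Section~\ref{sec:upper} proves the guarantees for every algorithm in the family of \cite{GV14}. Section~\ref{sec:lower} constructs the examples for SPA and compares our bounds with the earlier ones.

\medskip\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $K(X)$ is the largest norm of a column of $X$, and $\Delta^r=\{h\in\mathbb{R}^r_+ : \sum_j h(j)\le1\}$. The columns of $W$ and $M'$ are $w_j$ and $m'_j$. For a vector $\pi$ and a set $S$ of indices, $\pi(S)=\sum_{j\in S}\pi(j)$. The all-ones matrix is $J$.

\section{Partial Recovery under Separability}\label{sec:upper}

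In this section, we study Algorithm~\ref{alg}. The choice $f(x)=\|x\|^2$ gives SPA.

\begin{algorithm}[ht]
\caption{The recursive algorithm of \cite{GV14}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $M'$, an integer $r$ and a function $f$.
\STATE Let $P_1=I$ and $k=1$.
\WHILE{$k\le r$ and $P_kM'\neq0$}
\STATE Extract a column $x_k$ of $M'$ that maximizes $f(P_kx_k)$, breaking ties arbitrarily.
\STATE Let $P_{k+1}$ be the orthogonal projector onto $\{x_1,\dots,x_k\}^\perp$, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The proof is a counting argument. A mixed pixel can be extracted only if its main endmembers almost coincide in the current residual. The next projection then makes all of them short, and they cannot be used again until the whole residual has become much smaller. This divides the run into a few phases, in each of which an endmember is used at most once (Section~\ref{sec:phases}). When $\epsilon\ll\sigma/\kappa^{1/3}$ there are only two phases. The first contains at most $r/2$ mixed steps. A mixed step with few endmembers leaves behind one that is never used again, and this leaves little room for mixed steps in the second phase (Section~\ref{sec:two}).

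\subsection{Separability and Strong Convexity Assumptions}

We use the two assumptions of \cite{GV14}. As there, $W$ need not be nonnegative.

\begin{assumption}\label{ass:M}
We have $M'=WH+N$, where $W\in\mathbb{R}^{m\times r}$ has rank $r$, the columns of $H=[I_r,H']$ belong to $\Delta^r$, and $K(N)\le\epsilon$ with $\epsilon>0$. We write $\sigma=\sigma_r(W)$, $K=K(W)$ and $\kappa=K/\sigma\ge1$.
\end{assumption}

\begin{assumption}\label{ass:f}
The function $f:\mathbb{R}^m\to\mathbb{R}_+$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $f(0)=0$. We write $\lambda=\sqrt{L/\mu}\ge1$.
\end{assumption}

Both are in force throughout this section. For SPA, $\lambda=1$.

Let $\pi_k\in\Delta^r$ be the column of $H$ that corresponds to $x_k$, so that
\[
p(\delta)=\left|\{1\le j\le r : \pi_k(j)\ge1-\delta\text{ for some }k\}\right|.
\]
The \emph{purity} of $x_k$ is $\max_{1\le j\le r}\pi_k(j)$. Let $\rho_k=K(P_kM')$. This sequence is nonincreasing, and $\rho_1\le K+\epsilon$. If the algorithm stops early, the remaining $\rho_k$ and purities are taken to be zero; a \emph{step} always means a step that is performed. Since $\frac\mu2\|x\|^2\le f(x)\le\frac L2\|x\|^2$, we have
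\begin{equation}\label{eq:pivot}
\rho_k/\lambda\le\|P_kx_k\|\le\rho_k .
\end{equation}

It is convenient to work with the noisy pure pixels $a_j=m'_j$, $1\le j\le r$. Put also $a_0=0$ and $\pi_k(0)=1-\sum_{j\ge1}\pi_k(j)$. Then
\[
x_k=\sum_{j=0}^r\pi_k(j)a_j+z_k\quad\text{with}\quad\|z_k\|\le2\epsilon .
\]
Define $D_{kj}=\|P_k(a_j-x_k)\|$. For $l>k$ we have $P_lx_k=0$ and $P_l=P_lP_k$. Hence
\begin{equation}\label{eq:longshort}
\|P_ka_j\|\ge\rho_k/\lambda-D_{kj},\qquad \|P_la_j\|\le D_{kj}\quad(l>k),
\end{equation}
and
\begin{equation}\label{eq:relation}
\Big\|\sum_{j=0}^r\pi_k(j)P_la_j\Big\|\le2\epsilon\quad(l>k).
\end{equation}

\subsection{Single Steps and Phases}\label{sec:phases}

The first lemma is a variance form of the strong convexity argument in \cite[Lemma~2 and Theorem~2]{GV14}. In this form, it needs no hypothesis on the earlier steps.

\begin{lemma}\label{lem:var}
Every step $k$ satisfies $\sum_{j=0}^r\pi_k(j)D_{kj}^2\le4\lambda^2\epsilon\rho_k$.
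\end{lemma}
\begin{proof}
Let $y=P_kx_k$. The selection rule and strong convexity give, for $0\le j\le r$,
\[
0\ge f(P_ka_j)-f(y)\ge\nabla f(y)^T(P_ka_j-y)+\frac\mu2D_{kj}^2 .
\]
Averaging with the weights $\pi_k(j)$, we get $\frac\mu2\sum_j\pi_k(j)D_{kj}^2\le\nabla f(y)^TP_kz_k$. As $\nabla f(0)=0$, the right-hand side is at most $2L\epsilon\rho_k$.
\end{proof}

For $0<\gamma<1$, define the \emph{core} of step $k$ by
\[
S_k(\gamma)=\left\{0\le j\le r : D_{kj}^2\le4\lambda^2\epsilon\rho_k/\gamma\right\}.
\]
The core grows as $\gamma$ decreases. By Lemma~\ref{lem:var} and Markov's inequality,
\begin{equation}\label{eq:mass}
\pi_k(S_k(\gamma))\ge1-\gamma .
\end{equation}
Fix a parameter $0<\alpha\le1/(3\lambda)$. A \emph{$\gamma$-phase} is a set $I$ of consecutive steps, possibly empty, such that
\begin{equation}\label{eq:phase}
4\lambda^2\epsilon\rho_k/\gamma\le\alpha^2\rho_l^2\qquad\text{for all }k,l\in I .
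\end{equation}

\begin{lemma}\label{lem:disjoint}
Let $I$ be a $\gamma$-phase, $k\in I$ and $j\in S_k(\gamma)$. Then
\[
2\epsilon\le\alpha\rho_k,\qquad D_{kj}\le\alpha\rho_k,\qquad\|P_ka_j\|\ge(1/\lambda-\alpha)\rho_k,
\]
and $\|P_la_j\|\le\alpha\rho_l$ for all $l\in I$ with $l>k$. The cores $S_k(\gamma)$, $k\in I$, are pairwise disjoint subsets of $\{1,\dots,r\}$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:phase} with $l=k$. Equation~\eqref{eq:phase} also gives $D_{kj}\le\alpha\rho_l$ for all $l\in I$, and the other inequalities follow from \eqref{eq:longshort}. Since $1/\lambda-\alpha>\alpha$, the index $j$ is not $0$ and is not in the core of a later step of $I$.
\end{proof}

From now on, let $t$ be the number of steps with $\rho_k>\sigma/6$, and let $s=r-t$.

\begin{lemma}\label{lem:split}
Let $d\ge1$. If
\[
\epsilon\le\frac{\alpha^2\gamma}{288\lambda^2}\,\sigma\,\kappa^{-1/(2^d-1)},
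\]
then $\{1,\dots,t\}$ can be partitioned into $d$ successive $\gamma$-phases.
\end{lemma}
\begin{proof}
Let $\tau=\sigma/6$ and $\theta=4\lambda^2\epsilon/(\alpha^2\gamma)$, so that $\tau/\theta\ge12\kappa^{1/(2^d-1)}$. The numbers $T_i=\theta(\tau/\theta)^{2^{d-i}}$, $0\le i\le d$, decrease and satisfy
\[
T_0=\tau(\tau/\theta)^{2^d-1}\ge2K\ge\rho_1,\qquad T_i^2=\theta T_{i-1},\qquad T_d=\tau .
\]
Thus the sets $I_i=\{k : T_i<\rho_k\le T_{i-1}\}$ partition $\{1,\dots,t\}$. For $k,l\in I_i$ we have $\theta\rho_k\le T_i^2\le\rho_l^2$, which is \eqref{eq:phase}.
\end{proof}

When $s\ge1$, we write $y_j=\|P_{t+1}a_j\|$ and $F=\sum_{j=1}^ry_j^2$. Note that $y_0=0$ and $y_j\le\rho_{t+1}\le\sigma/6$.

\begin{lemma}\label{lem:tail}
If $s\ge1$, then $s\sigma^2\le2F+2r\epsilon^2$. In particular, $s\le r/9$ whenever $\epsilon\le\sigma/6$.
\end{lemma}
\begin{proof}
The matrix $W-P_{t+1}W$ has rank at most $t$. By the Eckart--Young theorem, $s\sigma^2\le\|P_{t+1}W\|_F^2\le\sum_{j=1}^r(y_j+\epsilon)^2$. Both claims follow.
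\end{proof}

We can already show that the extracted pixels are not heavily mixed on average.

\begin{theorem}\label{th:purity}
Let $d\ge1$. If $\epsilon\le\sigma\kappa^{-1/(2^d-1)}/(8000\lambda^4)$, then the average of the $r$ purities is at least $1/(2d)$. In particular, if $\kappa\ge2$ and $\epsilon\le\sigma/(16000\lambda^4)$, this average is at least
\[
\frac{1}{2\lceil\log_2(1+\log_2\kappa)\rceil}.
\]
\end{theorem}
\begin{proof}
Take $\alpha=1/(3\lambda)$ and $\gamma=1/3$. Lemmas~\ref{lem:disjoint} and~\ref{lem:split} give $\sum_{k\le t}|S_k(\gamma)|\le dr$, and Lemma~\ref{lem:tail} gives $t\ge8r/9$. By \eqref{eq:mass} and the Cauchy--Schwarz inequality, the sum of the purities is at least
\[
\frac23\sum_{k\le t}\frac1{|S_k(\gamma)|}\ge\frac{2t^2}{3dr}\ge\frac r{2d}.
\]
For the second claim, take $d=\lceil\log_2(1+\log_2\kappa)\rceil$, so that $\kappa^{1/(2^d-1)}\le2$.
\end{proof}

\begin{remark}[A posteriori bound]
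Let $s'$ be the number of indices $k\le r$ with $\rho_k\le6\lambda^2\sqrt{\epsilon\rho_1/\delta}$. The other $r-s'$ steps form a $\delta$-phase for $\alpha=1/(3\lambda)$. If $p$ of their cores are singletons, then $p+2(r-s'-p)\le r$ by Lemma~\ref{lem:disjoint}. Hence $p(\delta)\ge r-2s'$. This bound can be computed from the run and from $\epsilon$, and it does not use the rank of $W$.
\end{remark}

\subsection{Runs with Two Phases}\label{sec:two}

Fix an integer $d\ge1$, and set
\begin{equation}\label{eq:constants}
q=2^{d+2}+1,\quad\beta=\frac1{2(1+\lambda)^q},\quad\alpha=\frac\beta{15},\quad
c_d=\frac{\alpha^3}{288\lambda^2},\quad C_d=\frac{2\cdot10^6\lambda^8}{\beta^2}.
\end{equation}
Throughout Section~\ref{sec:two}, we assume that $\epsilon\le c_d\,\sigma\kappa^{-1/3}$. By Lemma~\ref{lem:split}, the set $\{1,\dots,t\}$ then consists of an $\alpha$-phase $A$ followed by an $\alpha$-phase $B$. In particular, $2\epsilon\le\alpha\rho_l$ for all $l\le t$. Write $G_k=S_k(\alpha)$. We call a step $k\le t$
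\begin{itemize}
\item \emph{pure} if $|G_k|=1$,
\item \emph{small} if $k\in A$ and $2\le|G_k|\le q$,
\item \emph{large} if $k\in A$ and $|G_k|>q$,
\item \emph{stray} if $k\in B$ and $|G_k|\ge2$.
\end{itemize}
Let $g$ be the number of large steps and $g'$ the number of stray steps.

\subsubsection{Endmembers That Cannot Be Used Again}

\begin{lemma}\label{lem:pure}
Let step $k$ be pure, with $G_k=\{j\}$, and let $k<l\le t$. Then $\|P_la_j\|\le3\alpha\rho_l$. Consequently, $j\notin S_l(\gamma)$ if $l$ belongs to a $\gamma$-phase. In particular, $j\notin G_l$.
\end{lemma}
\begin{proof}
By \eqref{eq:relation} and \eqref{eq:mass}, $(1-\alpha)\|P_la_j\|\le\alpha\rho_l+2\epsilon\le2\alpha\rho_l$. This gives the first claim. The others follow from Lemma~\ref{lem:disjoint}, because $3\alpha<1/\lambda-\alpha$.
\end{proof}

The next lemma is the key to the count. After a small step, a positive combination of its endmembers is almost zero in the residual. If a later step uses some of them, these all point in one direction, and others must remain to balance them.

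\begin{lemma}\label{lem:balance}
Let $0\le v\le v'\le t$, and let $I=\{v+1,\dots,v'\}$ be a $\gamma$-phase. Put $E_l=G_l$ for each pure step $l\le v$, and $E_l=S_l(\gamma)$ for each $l\in I$. These sets are pairwise disjoint, and their union $E$ satisfies
\[
\pi_k(G_k\setminus E)\ge\beta\qquad\text{for every small step }k\le v .
\]
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:disjoint} and~\ref{lem:pure} show that the sets are disjoint. They also show that every $j\in E_l$ satisfies
\begin{equation}\label{eq:events}
D_{lj}\le\alpha\rho_l,\qquad\|P_{l'}a_j\|\le3\alpha\rho_{l'}\quad\text{for all }l'>l\text{ such that }E_{l'}\text{ is defined}.
\end{equation}
Fix a small step $k\le v$. Let $l_1<\dots<l_u$ be the steps $l$ for which $E_l$ meets $G_k$. We have $u\le q$. All these steps come after $k$, because $k$ is not pure and, by Lemma~\ref{lem:pure}, the cores of earlier pure steps do not meet $G_k$. Let
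\[
U_i=E_{l_i}\cap G_k,\qquad\nu_i=\pi_k\big(G_k\setminus(U_1\cup\dots\cup U_i)\big),\qquad\nu_0=\pi_k(G_k).
\]

Apply \eqref{eq:relation} with $l=l_i$, and split the sum into three parts. By \eqref{eq:events}, the indices in $U_1\cup\dots\cup U_i$ contribute $(\nu_{i-1}-\nu_i)P_lx_l$, up to an error of norm at most $3\alpha\rho_l$. The other indices in $G_k$ contribute a vector of norm at most $\nu_i\rho_l$. The indices outside $G_k$ contribute a vector of norm at most $\alpha\rho_l$. Using \eqref{eq:pivot} and $2\epsilon\le\alpha\rho_l$, we obtain $(\nu_{i-1}-\nu_i)/\lambda\le\nu_i+5\alpha$, that is,
\[
\nu_{i-1}+5\alpha\le(1+\lambda)(\nu_i+5\alpha).
\]
Since $\nu_0+5\alpha\ge1$, it follows that $\nu_u\ge(1+\lambda)^{-q}-5\alpha\ge\beta$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $g'\le s+g$. Moreover, every $\gamma$-phase $I=\{v+1,\dots,v'\}$ with $0\le v\le v'\le t$ satisfies
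\[
\sum_{l\in I}|S_l(\gamma)|\le r-v+2g+s .
\]
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:balance}. The sets $G_k\setminus E$, for small steps $k\le v$, are nonempty. They are pairwise disjoint because all small steps belong to $A$. Counting their elements together with those of $E$ gives
\begin{equation}\label{eq:count}
\sum_{l\in I}|S_l(\gamma)|+\left|\{k\le v : k\text{ is pure or small}\}\right|\le r .
\end{equation}
For $I=B$ and $\gamma=\alpha$, this implies $(|B|+g')+(|A|-g)\le r$, so $g'\le s+g$. In general, the second term of \eqref{eq:count} is at least $v-g-g'\ge v-2g-s$.
\end{proof}

\subsubsection{The Last Steps}

It remains to control $s$. The bound $s\le r/9$ is too weak, and we improve it by showing that most of the residual norms $y_j$ are small. For $s\ge1$ and $k\le t$, define
\[
\ell_k=2\epsilon+\sum_{j\notin G_k}\pi_k(j)y_j .
\]
By \eqref{eq:relation},
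\begin{equation}\label{eq:leak}
\Big\|\sum_{j\in G_k}\pi_k(j)P_{t+1}a_j\Big\|\le\ell_k .
\end{equation}
A direct estimate of $\sum_k\ell_k^2$ would lose a factor $r$, since one endmember can appear in many of these sums. The following lemma avoids this loss.

\begin{lemma}\label{lem:leak}
If $s\ge1$, then $\sum_{k\le t}\ell_k^2\le9\alpha^2F+66^2\lambda^8r\epsilon^2$.
\end{lemma}
\begin{proof}
For $j\notin G_k$, let $b_{kj}=4\lambda^2\epsilon\rho_k/D_{kj}^2<\alpha$. Lemma~\ref{lem:var} gives $\sum_{j\notin G_k}\pi_k(j)/b_{kj}\le1$, and therefore
\[
\ell_k\le2\epsilon+\max_{j\notin G_k}b_{kj}y_j .
\]
Say that $j$ is \emph{near} step $k$ if $j\notin G_k$ and $D_{kj}\le\rho_k/(4\lambda)$. If $j\notin G_k$ is not near $k$, then $b_{kj}y_j\le64\lambda^4\epsilon$, because $y_j\le\rho_k$. Whether or not the maximum is attained at a near index, we get
\begin{equation}\label{eq:near}
\ell_k^2\le(66\lambda^4\epsilon)^2+2\sum_{j\text{ near }k}b_{kj}^2y_j^2 .
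\end{equation}

Fix $j$ and one of the phases $A$ and $B$. Let $k_1<\dots<k_u$ be the steps of this phase to which $j$ is near. For $i<u$, Equation~\eqref{eq:longshort} gives
\[
\frac{3\rho_{k_{i+1}}}{4\lambda}\le\|P_{k_{i+1}}a_j\|\le D_{k_ij}\le\frac{\rho_{k_i}}{4\lambda}.
\]
Hence $\rho_{k_i}\le3^{1-i}\rho_{k_1}$. The same inequalities and \eqref{eq:phase} give $D_{k_ij}^2\ge\alpha^2\rho_{k_{i+1}}^2\ge4\lambda^2\epsilon\rho_{k_1}/\alpha$ for $i<u$. Thus $b_{k_ij}\le3^{1-i}\alpha$ for $i<u$, while $b_{k_uj}<\alpha$. It follows that $\sum_ib_{k_ij}^2\le\frac{17}8\alpha^2$. Summing \eqref{eq:near} over both phases proves the lemma, since $4\cdot\frac{17}8\le9$.
\end{proof}

\begin{lemma}\label{lem:late}
We have $s-g\le\frac14C_d\,r\epsilon^2/\sigma^2$.
\end{lemma}
\begin{proof}
We may assume $s\ge1$. Let $Z$ be the union of the cores $G_k$ of the pure steps, and let $g''$ be the number of small steps. By Lemma~\ref{lem:pure}, $|Z|$ is the number of pure steps, so
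\[
r-|Z|=s+g+g'+g''.
\]
Lemma~\ref{lem:balance} with $v=v'=t$ shows that $\pi_k(G_k\setminus Z)\ge\beta$ for every small step $k$. These $g''$ sets $G_k\setminus Z$ are therefore nonempty, and they are disjoint. Let $Z'$ be the union of those that are singletons. Then $|Z'|+2(g''-|Z'|)\le r-|Z|$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:bad}
r-|Z|-|Z'|\le2(r-|Z|-g'')=2(s+g+g')\le4(s+g).
\end{equation}

We now use \eqref{eq:leak}. If $G_k=\{j\}$, then $y_j\le2\ell_k$. If $k$ is small and $G_k\setminus Z=\{j\}$, then $\beta y_j\le\ell_k+\max_{i\in G_k\cap Z}y_i$, and so
\[
y_j^2\le2\beta^{-2}\Big(\ell_k^2+\sum_{i\in G_k\cap Z}y_i^2\Big).
\]
The cores of the small steps are disjoint. Summing, we obtain
\[
\sum_{j\in Z\cup Z'}y_j^2\le4(1+2\beta^{-2})\sum_{k\text{ pure}}\ell_k^2+2\beta^{-2}\sum_{k\text{ small}}\ell_k^2\le12\beta^{-2}\sum_{k\le t}\ell_k^2 .
\]
For the remaining indices we use $y_j\le\sigma/6$ and \eqref{eq:bad}. As $108\alpha^2/\beta^2<1/2$, Lemma~\ref{lem:leak} yields
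\[
F\le\frac{(s+g)\sigma^2}9+\frac F2+12\cdot66^2\lambda^8\beta^{-2}r\epsilon^2 .
\]
Solving for $F$ and applying Lemma~\ref{lem:tail}, we find
\[
s\le\frac49(s+g)+\left(48\cdot66^2\lambda^8\beta^{-2}+2\right)\frac{r\epsilon^2}{\sigma^2}\le\frac{s+g}2+\frac{C_d}8\,\frac{r\epsilon^2}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Recovery Bound for Algorithm~\ref{alg}}

We can now prove the main theorem. Each large step weakens Lemmas~\ref{lem:count} and~\ref{lem:late}, but it also occupies more than $q$ endmembers in its own phase. The value of $q$ was chosen so that the second effect pays for the first.

\begin{theorem}\label{th:main}
Let $M'$ and $f$ satisfy Assumptions~\ref{ass:M} and~\ref{ass:f}, let $d\ge1$ be an integer, and let $0<\delta<1/2$. Let $c_d$ and $C_d$ be given by \eqref{eq:constants}; they depend only on $d$ and $L/\mu$. If
\[
\epsilon\le c_d\,\sigma\min\left(\kappa^{-1/3},\ \delta\,\kappa^{-1/(2^d-1)}\right),
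\]
then the number of endmembers that Algorithm~\ref{alg} $\delta$-recovers satisfies
\[
p(\delta)\ge\frac r{2^{d-1}}-C_d\,\frac{r\epsilon^2}{\sigma^2}.
\]
If, in addition, $2^{d-1}C_d\,r\epsilon^2<\sigma^2$, then $p(\delta)\ge r/2^{d-1}$.
\end{theorem}
\begin{proof}
The results of Section~\ref{sec:two} apply. Let $\gamma=\min(\delta,\alpha)\ge\alpha\delta$. By Lemma~\ref{lem:split}, the set $\{1,\dots,t\}$ is also a union of successive $\gamma$-phases $I_1,\dots,I_d$. Let $r_i=r-|I_1|-\dots-|I_i|$, so that $r_0=r$ and $r_d=s$. Let $g_i$ be the number of large steps in $I_i$, and $p_i$ the number of steps $k\in I_i$ with $|S_k(\gamma)|=1$.

We have $\emptyset\ne G_k\subseteq S_k(\gamma)$. Hence the steps counted by the $p_i$ are pure, and their endmembers are distinct by Lemma~\ref{lem:pure}. By \eqref{eq:mass}, $p(\delta)\ge\sum_ip_i$. Also, $|S_k(\gamma)|\ge q+1$ for every large step $k$. Lemma~\ref{lem:count} therefore gives
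\[
2(r_{i-1}-r_i)-p_i+(q-1)g_i\le\sum_{k\in I_i}|S_k(\gamma)|\le r_{i-1}+2g+s,
\]
which we rewrite as
\[
r_{i-1}-2r_i\le p_i+2g+s-(q-1)g_i .
\]
Multiply by $2^{i-1}$ and sum over $i$. The left-hand side telescopes to $r-2^ds$. Since $\sum_ig_i=g$ and $q-1=2^{d+2}$, we obtain
\[
r\le2^ds+2^{d-1}p(\delta)+2^d(2g+s)-2^{d+2}g=2^{d-1}p(\delta)+2^{d+1}(s-g).
\]
The first claim follows from Lemma~\ref{lem:late}. Under the additional condition, the integer $2^{d-1}p(\delta)$ exceeds $r-1$, which gives the second.
\end{proof}

For $d=2$, the theorem says that essentially half of the endmembers are $\delta$-recovered whenever $\epsilon\le c_2\,\delta\sigma/\kappa^{1/3}$. In terms of Euclidean errors, we obtain the following.

\begin{corollary}\label{cor:error}
For every $d\ge2$ there are $c,C>0$, depending only on $d$ and $L/\mu$, with the following property. If $\epsilon\le c\,\sigma/(\kappa^{1/3}+\sqrt r)$, then at least $r/2^{d-1}$ of the extracted columns are within distance
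\[
C\,\epsilon\,\kappa^{1+1/(2^d-1)}
\]
of pairwise distinct columns of $W$.
\end{corollary}
\begin{proof}
Take $\delta=\epsilon\kappa^{1/(2^d-1)}/(c_d\sigma)$. If $c$ is small enough, then $\delta<1/2$ and both conditions of Theorem~\ref{th:main} hold. Finally, $\pi_k(j)\ge1-\delta$ implies $\|x_k-w_j\|\le\epsilon+2\delta K$.
\end{proof}

\section{Tightness of the Bounds for $f(x)=\|x\|^2$}\label{sec:lower}

In this section, we show that both noise conditions in Theorem~\ref{th:main} are necessary for SPA. All examples satisfy Assumption~\ref{ass:M}, and their conclusions hold however ties are broken. They extend to arbitrarily large rank by taking block diagonal copies. Indeed, this preserves $\sigma$, $K$ and $\epsilon$, and SPA then interleaves its runs on the blocks.

\subsection{Recovering No Endmember}

The abundances below form the classical S-matrix associated with a Sylvester--Hadamard matrix; see \cite{HS79}.

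\begin{theorem}\label{th:none}
Let $r=2^v-1$ with $v\ge2$, and let $0<\epsilon\le1/2$. There is an instance of rank $r$ with noise level $\epsilon$, $\sigma\ge1$ and $K\le2\epsilon^{1-2^{r-1}}$, on which every column extracted by SPA has purity $2/(r+1)$.
\end{theorem}
\begin{proof}
Identify $\{1,\dots,r\}$ with the nonzero vectors of $\mathbb{F}_2^v$, and let $U_{kj}=-(-1)^{k\cdot j}$. The matrix $U$ is symmetric, $UJ=J$ and $U^2=(r+1)I-J$. In particular, $\sigma_r(U)=1$. The matrix $H'=(U+J)/(r+1)$ has entries $0$ and $2/(r+1)$, its columns sum to one, and $UH'=I$.

Let $\xi_k=\epsilon^{1-2^{r-k}}$. Then $\xi_r=1$, $\xi_{k+1}^2=\epsilon\xi_k$ and $\xi_{k+1}\le\xi_k/2$. Take
\[
W=\diag(\xi)\,U,\qquad M'=W[I,H']+[0,\epsilon I]=[W,\ \diag(\xi)+\epsilon I].
\]
We have $\sigma\ge1$ and $K^2=\sum_i\xi_i^2\le\frac43\xi_1^2$.

Suppose that SPA has extracted the first $k-1$ columns of the diagonal block. Then $P_k$ sets the first $k-1$ coordinates to zero, and for every $j$,
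\[
\|P_kw_j\|^2=\sum_{i\ge k}\xi_i^2\le\xi_k^2+\frac43\epsilon\xi_k<(\xi_k+\epsilon)^2 .
\]
So the $k$th column of the diagonal block is extracted next. The result follows by induction.
\end{proof}

For $r=3$, the example is
\[
M'=\begin{pmatrix}
\epsilon^{-3}&-\epsilon^{-3}&\epsilon^{-3}&\epsilon^{-3}+\epsilon&0&0\\
-\epsilon^{-1}&\epsilon^{-1}&\epsilon^{-1}&0&\epsilon^{-1}+\epsilon&0\\
1&1&-1&0&0&1+\epsilon
\end{pmatrix},\qquad\kappa\le2\epsilon^{-3}.
\]
It consists of a triangle and the perturbed midpoints of its edges, like the middle-point data of \cite[Section~5]{GV14}. SPA returns the three midpoints. For fixed $\epsilon$ and growing $r$, we have $\log\log\kappa=\mathcal{O}(r)$, so the order $1/\log\log\kappa$ in Theorem~\ref{th:purity} is also optimal.

\subsection{Recovering One Endmember out of $2^d$}

\begin{theorem}\label{th:tree}
Let $d\ge1$ and $0<\delta<1/2$, and let $\bar\kappa$ be large enough that $\theta=4^{d+1}\bar\kappa^{-1/(2^d-1)}\le1$. There is an instance of rank $2^d$ with
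\[
\sigma\ge1,\qquad K\le K(M')\le\bar\kappa,\qquad\epsilon\le4^{d+2}\,\delta\,\bar\kappa^{-1/(2^d-1)},
\]
on which SPA has $p(\delta)=1$.
\end{theorem}
\begin{proof}
Choose $\gamma\in(\delta,1/2)$ with $\gamma\le2\delta$. Let $\epsilon=2\gamma\theta$ and $\omega=\gamma/(1-\gamma)<1$. We start from the $1$-by-$1$ instance $W=M'=(2^d)$, for which $p(\delta)=1$, and double the rank $d$ times.

\emph{Doubling.} Suppose that $W$ is $r$-by-$r$, that $M'=WH+N$ has no noise on its first $r$ columns, and that $\Gamma\ge\max(1,K(M'))$. Put $\xi=\Gamma^2/\theta\ge\Gamma$, and define
\[
W_+=\begin{pmatrix}\xi I&(\xi-\theta)I\\-\omega W&W\end{pmatrix},\qquad
H_+=\begin{pmatrix}I&0&(1-\gamma)I\\0&H&\gamma I\end{pmatrix},
\]
\[
M'_+=\begin{pmatrix}\xi I&(\xi-\theta)H&(\xi+\epsilon/2)I\\-\omega W&M'&0\end{pmatrix}
=W_+H_++\begin{pmatrix}0&0&\epsilon I\\0&N&0\end{pmatrix}.
\]
This is an instance of rank $2r$ with noise level $\epsilon$, and its first $2r$ columns have no noise.

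\emph{The run of SPA.} The columns in the first block of $M'_+$ have squared norm at most $\xi^2+\omega^2\Gamma^2\le\xi^2+\epsilon\xi$, because $\omega^2\le2\gamma$. Those in the second block have squared norm at most $(\xi-\theta)^2+\Gamma^2\le\xi^2$. The columns in the third block are orthogonal and have the strictly larger norm $\xi+\epsilon/2$. SPA therefore extracts the third block in its first $r$ steps. These columns have purity $1-\gamma<1-\delta$.

Apart from zero rows, the residual is then $[-\omega W,M',0]$. As $\omega<1$ and $W$ is a submatrix of $M'$, no column of $-\omega W$ is ever selected, and the run continues as on $M'$. Thus doubling does not change $p(\delta)$.

\emph{Conditioning.} Let $\omega'=1-\theta/\xi\in[0,1)$. For $y,z\in\mathbb{R}^r$, put $u=(y+\omega'z;\,z-\omega y)$. Since $\xi\ge\sigma_r(W)$, we have $\|W_+(y;z)\|\ge\sigma_r(W)\|u\|$. Moreover,
\[
u^T(y;z)=\|y\|^2+\|z\|^2+(\omega'-\omega)y^Tz\ge\tfrac12\|(y;z)\|^2 .
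\]
Hence $\sigma_{2r}(W_+)\ge\sigma_r(W)/2$. Also, $K(M'_+)=\xi+\epsilon/2\le\Gamma_+$, where $\Gamma_+=2\Gamma^2/\theta$, that is, $2\Gamma_+/\theta=(2\Gamma/\theta)^2$. Starting from $\Gamma=2^d$, after $d$ doublings we have $\sigma\ge1$ and
\[
K(M')\le\frac\theta2\left(\frac{2^{d+1}}\theta\right)^{2^d}\le2^{(d+1)2^d}\,4^{-(d+1)(2^d-1)}\,\bar\kappa\le\bar\kappa .\qedhere
\]
\end{proof}

To turn this loss of purity into a Euclidean error, we use endmembers that are far apart and become close after the first projection. This effect of the projection is also behind the $\epsilon\kappa^2$ lower bound of Barbarino and Gillis \cite{BG25}.

\begin{corollary}\label{cor:errortight}
For every $d\ge2$ there is $c>0$ with the following property. There are instances of rank $2^d+1$, with $\kappa$ arbitrarily large and $\epsilon\kappa/\sigma$ arbitrarily small, on which all but two of the columns extracted by SPA are at distance at least $c\,\epsilon\kappa^{1+1/(2^d-1)}$ from every endmember.
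\end{corollary}
\begin{proof}
Take the instance of Theorem~\ref{th:tree}, and join two endmembers if they are mixed in one of its columns. Each doubling attaches a leaf to every vertex, so this graph is a tree. Let $\chi\in\{0,1\}^{2^d}$ be a proper two-coloring of it, and set
\[
\widehat W=\begin{pmatrix}2\bar\kappa&\bar\kappa\chi^T\\0&W\end{pmatrix},\qquad
\widehat M'=\begin{pmatrix}2\bar\kappa&\bar\kappa\chi^TH\\0&M'\end{pmatrix}.
\]
The noise level is unchanged, and $K(\widehat W)=2\bar\kappa$. Block inversion gives $\|\widehat W^{-1}\|_2\le1+2^{d/2}$. The entries in the last row of $\widehat W$ are at most $2^d$ in absolute value. Hence the smallest singular value of $\widehat W$ is $\Theta(1)$ and its conditioning is $\kappa=\Theta(\bar\kappa)$, with constants depending only on $d$.

All columns of $\widehat M'$ but the first have norm at most $\sqrt2\bar\kappa$. So SPA extracts the first column and then runs as on $M'$. Each of the $2^d-1$ mixed columns that it extracts has first coordinate $\gamma\bar\kappa$ or $(1-\gamma)\bar\kappa$. Each endmember has first coordinate $0$, $\bar\kappa$ or $2\bar\kappa$. Their distance is therefore at least
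\[
\gamma\bar\kappa=\frac{\epsilon\bar\kappa}{2\theta}=\frac{\epsilon\,\bar\kappa^{1+1/(2^d-1)}}{2\cdot4^{d+1}} .
\]
For each $\bar\kappa$, letting $\delta$ tend to zero makes $\epsilon$ arbitrarily small.
\end{proof}

For $r=2^d+1$, Corollary~\ref{cor:error} bounds the errors of three columns. Its exponent thus cannot be lowered. The case $d=2$ shows that the worst-case median error of SPA is of order $\epsilon\kappa^{4/3}$.

\begin{remark}[The additive term]
The term $r\epsilon^2/\sigma^2$ cannot be removed from Theorem~\ref{th:main}, already for $d=1$. Take $W=H=I_r$ and $N=-J/r$, so that $\sigma=\kappa=1$ and $\epsilon=r^{-1/2}$. Then $M'$ has rank $r-1$, and at least a fraction $1/r=\epsilon^2/\sigma^2$ of the endmembers is missed.
\end{remark}

\subsection{The Worst-Case Recovery Curve and Comparison with Earlier Bounds}

Let $\phi(\bar\kappa,\eta,\delta)$ be the infimum of $p(\delta)/r$ over all runs of SPA on instances of any size with $\kappa\le\bar\kappa$ and $\epsilon/\sigma\le\eta$. Our bounds determine its limit everywhere except at the transitions.

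\begin{corollary}\label{cor:diagram}
Let $a>0$ and $b\ge0$. With the convention $1/0=\infty$,
\[
\lim_{\bar\kappa\to\infty}\phi\left(\bar\kappa,\ \bar\kappa^{-a},\ \tfrac14\bar\kappa^{-b}\right)=
\begin{cases}
2^{1-d}&\text{if }a>\frac13\text{ and }\frac1{2^d-1}<a-b<\frac1{2^{d-1}-1},\quad d=1,2,\dots,\\[4pt]
0&\text{if }a<\frac13\text{ or }a\le b .
\end{cases}
\]
\end{corollary}
\begin{proof}
In the first case, Theorem~\ref{th:main} gives $\phi\ge2^{1-d}-C_d\bar\kappa^{-2a}$ for large $\bar\kappa$. The bound $\phi\le2^{1-d}$ is trivial if $d=1$, and otherwise follows from Theorem~\ref{th:tree} applied with $d-1$. If $a<1/3$, apply Theorem~\ref{th:none} with $r=3$ and $\epsilon=(2/\bar\kappa)^{1/3}$. If $a\le b$, Theorem~\ref{th:tree} gives $\limsup\phi\le2^{-d}$ for every $d$.
\end{proof}

Table~\ref{tab} compares the guarantees for SPA. Its third row is the case $d=1$ of Theorem~\ref{th:main}, with $\delta=\epsilon\kappa/(c_1\sigma)$. In the last two rows, the term $\sqrt r$ can be dropped from the noise condition at the price of $\mathcal{O}(r\epsilon^2/\sigma^2)$ columns.

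\begin{table}[ht]
\centering
\caption{Guarantees for SPA. Constant factors are omitted in the noise and the error.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
&Noise allowed&Columns&Error\\
\hline\hline
Gillis and Vavasis \cite{GV14}&$\sigma/(\sqrt r\kappa^2)$&$r$&$\epsilon\kappa^2$\\
Barbarino and Gillis \cite{BG25}&$\sigma/\kappa$&$1$&$\epsilon\kappa$\\
\hline
Theorem~\ref{th:main}, $d=1$&$\sigma/(\kappa+\sqrt r)$&$r$&$\epsilon\kappa^2$\\
Corollary~\ref{cor:error}, $d=2$&$\sigma/(\kappa^{1/3}+\sqrt r)$&$r/2$&$\epsilon\kappa^{4/3}$\\
Corollary~\ref{cor:error}, fixed $d\ge3$&$\sigma/(\kappa^{1/3}+\sqrt r)$&$r/2^{d-1}$&$\epsilon\kappa^{1+1/(2^d-1)}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Further Work}

We have determined the worst-case fraction of the endmembers that SPA recovers, in terms of the noise, the conditioning and the required accuracy. Its first mistakes do not destroy the rest of the run: essentially half of the endmembers survive until the noise is of order $\sigma/\kappa^{1/3}$. The same guarantees hold for every selection function satisfying Assumption~\ref{ass:f}. We leave three questions open.
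\begin{itemize}
\item What are the best constants? For SPA, recovery can fail completely at $\epsilon/\sigma=(2/\kappa)^{1/3}$, which is far above the value covered by our constant $c_2$.
\item Our examples use $f(x)=\|x\|^2$. Do the same transitions occur for every $f$ satisfying Assumption~\ref{ass:f}?
\item What is the recovery curve for random endmembers or random noise, as in the experiments of \cite{GV14}?
\end{itemize}

\end{document}
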